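\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mn}{M$^{\natural}$}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Gross Substitutes Scoring with a Lottery\\
Approximates Every Substitutable and Size Monotone\\
Type-Based Rule in Large Schools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We ask which admission rules can be written as a test score plus a bonus, when the bonus is the marginal value of a gross substitutes diversity objective. Consider any substitutable and size monotone rule that determines the numbers admitted from $k$ types by the numbers applying, and admits by score within each type. We construct a gross substitutes objective, defined on types and lottery classes, whose choices differ from those of the rule by $O(k^4q^{3/4})$ students in expectation on every applicant pool. Here $q$ is the capacity, so the share of errors vanishes as the school grows with $k$ fixed. The resulting deferred acceptance mechanism is group strategy-proof, stable for the new priorities, and approximately stable in expectation for the original rules. We also show that an arbitrary choice function is substitutable and size monotone if and only if gross substitutes objectives reproduce it on replicated pools with a vanishing share of errors. In general, neither the lottery, nor the dependence on $k$, nor the error in the replica result can be removed.

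\textbf{Keywords}: Controlled school choice; Adjusted scoring; Gross substitutes; Discrete concavity; Strategy-proofness

\textbf{JEL Classification Numbers}: C78; D47

\section{Introduction}

Admission policies often make the seats available to one group depend on how many members of other groups apply. In German university admissions, seats left over in one quota are moved to another (Westkamp, 2013). Similar transfers are an issue in the design of reservations in India (Ayg\"{u}n and Turhan, 2020). Such policies are written as procedures, with no stated objective.

Kitahara and Okumura (2025) propose to describe policies by an \emph{adjusted scoring rule}. Each applicant receives her test score plus a bonus, and the bonus falls as more students of her type are admitted. The bonus is the marginal value of a concave diversity objective, so the rule makes the trade-off between scores and diversity explicit. It integrates reserves, quotas and fixed bonus points. However, they point out that it covers neither capacity transfers nor slot-specific priorities. They also observe that the priority between two students should perhaps depend on the numbers admitted from other types. This raises the question of how far such an integration can go.

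A natural extension is to let the diversity objective be any gross substitutes (GS) function. We call the result a \emph{GS scoring rule}. Its choice function is substitutable and size monotone. These are the standard conditions for the student-proposing deferred acceptance (SPDA) algorithm to be stable and strategy-proof. But the two conditions are ordinal, whereas GS imposes many equalities among marginal values. Thus GS scoring rules appear to be a small part of the rules available to a designer.

In this study, we show that the gap closes in large schools with a bounded number of types. We call a rule \emph{type-based} if the numbers admitted from the types depend only on the numbers applying, and admission within each type is by score. Take any such rule that is substitutable and size monotone, with $k$ types and capacity $q$. Assign the students at random to about $q^{1/4}$ lottery classes. Theorem 1 gives a GS scoring rule, with the same scores and capacity, that makes $O(k^4q^{3/4})$ different decisions in expectation on every pool. The bound does not depend on the number of applicants or on how intricate the rule is.

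Theorem 2 extends the bound, with an extra factor logarithmic in the number of students, to the pools that arise inside the SPDA algorithm. Theorem 3 drops the assumption of types and gives a characterization. A choice function is substitutable and size monotone exactly when GS scoring rules reproduce it on large replicas of its pools with a vanishing share of errors.

Proposition 2 shows why the results take this form. The error can be proportional to $q$ if there is no lottery, even with six types. It can also be proportional to $q$ if the number of types is unrestricted. Finally, replication need not make the error zero.

\section{Literature Review}

Gross substitutes is due to Kelso and Crawford (1982). For set functions it is equivalent to \Mn-concavity (Fujishige and Yang, 2003). Maximizing an \Mn-concave function yields substitutable and size monotone choices (Fujishige and Tamura, 2006; Murota and Yokoi, 2015). Kojima et al.\ (2018) use this implication to unify many mechanisms for matching under constraints. Our results are an asymptotic converse to it.

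The closest study is Yokote et al.\ (2024). They characterize path-independent and size monotone choice functions by two weaker properties of the objective, ordinal concavity and size-restricted concavity. Bando et al.\ (2025) study related questions for choice correspondences. The representation of Yokote et al.\ is exact. Ours is approximate, but it delivers \Mn-concavity itself. The difference matters for scoring rules, because \Mn-concavity survives the addition of arbitrary scores and ordinal concavity need not.

\c{C}elebi and Flynn (2023) and Kitahara and Okumura (2025) study priorities that adapt to the number admitted from the applicant's own type. We adopt the priorities and the stability notion of the latter study. Example 1 shows that its adjusted scoring rules cannot approximate even a simple slot-specific rule in the sense of Kominers and S\"{o}nmez (2016).

Our proofs use several known tools. Conjugacy and convolution come from discrete convex analysis (Murota, 2003). Hatfield and Milgrom (2005) and Ostrovsky and Paes Leme (2015) build valuations by merging and endowment, as we do. Our conditions on type distributions are those of Alkan and Gale (2003), and the contraction property that they imply is in the spirit of Crandall and Tartar (1980). Passing one resource along many copies of a task resembles the catalytic arguments of Robere and Zuiddam (2021).

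\section{Basic Model}

There are finite sets $I$ of students and $S$ of schools. Each student has a strict preference over the schools and being unmatched. We describe one school and omit its index when possible.

The school has a capacity $q\ge1$, distinct scores $\sigma_i\in[0,1]$, and a partition of the students into types $1,\dots,k$. For $X\subseteq I$, the vector $\xi(X)\in\Z_+^k$ counts the members of each type. We write $\|\cdot\|$ for the $\ell_1$ norm, $\wedge$ for the coordinatewise minimum, $\one$ for the all-ones vector, and $e_t$ for a unit vector.

A \textbf{choice function} selects $C(X)\subseteq X$ with $|C(X)|\le q$ from each pool $X\subseteq I$. We call it \textbf{regular} if it has the following two properties.

\begin{description}
\item[Substitutability] If $X\subseteq X'$, then $C(X')\cap X\subseteq C(X)$.
\item[Size monotonicity] If $X\subseteq X'$, then $|C(X)|\le|C(X')|$.
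\end{description}

Under a regular choice function, one more applicant reverses no rejection and causes at most one new rejection.

\begin{definition}
A choice function $C$ is \textbf{type-based} if $\xi(C(X))$ depends only on $\xi(X)$, and the admitted students of each type are its highest-scoring applicants.
\end{definition}

A type may be a combination of several attributes, including a score band. The definition covers capacity transfers among disjoint types, and slot-specific rules in which each slot ranks students by type and then by score. Scores can affect comparisons across types only through the bands.

For a matching $\mu$, let $D_s(\mu)$ be the set of students who weakly prefer $s$ to their assignment. With regular choice functions, a matching that is acceptable to all students is stable if and only if
\begin{equation}
\mu(s)=C_s(D_s(\mu))\quad\text{for all }s. \label{stab}
\end{equation}
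The SPDA outcome satisfies (\ref{stab}), and $D_s(\mu)$ is the set of students who apply to $s$ during the algorithm. The SPDA mechanism is also group strategy-proof: no set of students can all strictly gain by misreporting (Hatfield and Kojima, 2009).

Next, we define the objectives. Let $G$ be a finite index set. For $z\in\Z^G$, put $z_0=-\sum_{g\in G}z_g$, and let $e_0=0$. A function $w:\Z^G\to\mathbb{R}\cup\{-\infty\}$ is \textbf{\Mn-concave} if its domain $\{z:w(z)>-\infty\}$ is nonempty and the following holds. For all $z,z'$ in the domain and all $g\in G\cup\{0\}$ with $z_g>z'_g$, there is $g'\in G\cup\{0\}$ with $z_{g'}<z'_{g'}$ such that
\begin{equation}
w(z)+w(z')\le w(z-e_g+e_{g'})+w(z'+e_g-e_{g'}). \label{exc}
\end{equation}
Sets are identified with $0$--$1$ vectors.

\begin{definition}
A \textbf{GS scoring rule} consists of scores, a capacity, a partition of the students into groups $g\in G$, and an \Mn-concave function $v$ with domain $\Z_+^G$. Let $z(J)$ count the members of $J$ in each group. Given an assignment $J$, the adjusted score of a student $i\notin J$ in group $g$ is
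\[
f_i(J)=\sigma_i+v(z(J)+e_g)-v(z(J)).
\]
\end{definition}

The adjusted scoring rule of Kitahara and Okumura (2025) is the case in which the groups are the types and $v$ is a sum of concave functions of one variable.

The choice function of a GS scoring rule selects the set $J\subseteq X$ with $|J|\le q$ that maximizes
\[
U(J)=\sum_{i\in J}\sigma_i+v(z(J)).
\]
To break ties, number the students and add $\eta2^{-i}$ to $\sigma_i$, with $\eta>0$ small enough to preserve all strict comparisons.

Following Kitahara and Okumura (2025), a matching $\mu$ is \textbf{stable for the adjusted scores} if it is acceptable to all students and the following hold at each school $s$:
\begin{description}
\item[(1)] $f_j(\mu(s)\setminus\{j\})\ge0$ for all $j\in\mu(s)$;
\item[(2)] if $s$ has a vacancy and $i$ prefers $s$ to $\mu(i)$, then $f_i(\mu(s))<0$;
\item[(3)] if $i$ prefers $s$ to $\mu(i)$, then $f_i(\mu(s)\setminus\{j\})\le f_j(\mu(s)\setminus\{j\})$ for all $j\in\mu(s)$.
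\end{description}

The next statement collects known results.

\begin{proposition}
The choice function of a GS scoring rule is regular. If all schools use such rules, then the SPDA mechanism is group strategy-proof and stable for the adjusted scores.
\end{proposition}

Regularity follows from Remarks 1 and 3 in Appendix A. By (\ref{stab}), no school can raise $U$ by dropping, adding or exchanging one student within $D_s(\mu)$. This gives (1)--(3), because ties are broken in favor of adding a student.

\paragraph*{Example 1}
There are three types with $2n$ students each, and $q=3n$. Three blocks of $n$ slots are filled in turn. They rank the types in the orders $123$, $231$ and $312$, and each ranks by score within a type. The rule is type-based. It is also regular, because it fills as many seats as possible and the set of applicants left after each slot grows with the pool. When all students of exactly two types apply, it admits
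\[
(2n,n,0),\qquad(0,2n,n),\qquad\text{or}\qquad(n,0,2n).
\]

Suppose that $v$ is a sum of one-variable concave functions and that the groups refine the types. On these three pools, each group applies in full or not at all. Hence the scoring rule admits the applicants in an initial segment of one fixed ranking. Take the pool with the shortest segment. The type entitled to $2n$ seats there receives no more than in the pool where it is entitled to $n$. Thus the errors on the three pools add up to at least $q/3$, however the types are refined.

\section{Rules and Mechanisms}

Our main result shows that the error is of smaller order than $q$ once $v$ may link the groups.

\begin{theorem}
Let $C$ be a regular type-based choice function with $k$ types and capacity $q$, and let $L=\lceil q^{1/4}\rceil$. There is an \Mn-concave function $v$ on $\Z_+^{kL}$ with the following property. Give each student an independent, uniformly random class in $\{1,\dots,L\}$. Let $C^*$ be the choice function of the GS scoring rule that has the pairs (type, class) as groups, the function $v$, and the original scores and capacity. Then, for every $X\subseteq I$,
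\[
\mathbb{E}\,|C^*(X)\sd C(X)|\le 24k^4L^3 .
\]
\end{theorem}

The function $v$ is constructed in Appendix A, and all three theorems are proved in Appendix B. We explain the two ideas here.

First, consider two classes of students, and value the first on a much larger scale than the second. Then the first class affects admissions in the second, but not conversely. We show that this one-way effect is almost unrestricted. An \Mn-concave objective can approximate any monotone response in which one more student causes at most one more rejection. For classes of size $N$ and fixed $k$, the error is of order $N^{2/3}$. We obtain the objective by writing the desired response into an indirect utility function, and adding a quadratic term that restores GS at little cost.

Second, one class can steer only a class of about its own size, so a single link is not enough. We therefore arrange the $L$ classes in a chain. Each class is a random sample of the pool, and it tells the next class how many students to reject. Starting the chain costs about one class, or order $q/L$ errors. The links cost order $L(q/L)^{2/3}$ errors in total, because regularity prevents errors from being amplified along the chain. The choice $L\approx q^{1/4}$ balances the two costs.

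Theorem 1 concerns a pool fixed before the lottery. In a market, the pool of a school depends on the lottery through earlier rejections. The next result covers this case.

\begin{theorem}
Suppose that each school $s$ has a regular type-based choice function $C_s$ with $k_s$ types and capacity $q_s$. Replace each $C_s$ by the rule of Theorem 1, using independent lotteries at different schools. For every realization of the lotteries, the SPDA mechanism is group strategy-proof and stable for the adjusted scores. Moreover, at every preference profile, its outcome $\mu$ satisfies
\[
\mathbb{E}\,|\mu(s)\sd C_s(D_s(\mu))|\le 24k_s^4\lceil q_s^{1/4}\rceil^3\sqrt{\ln(3|I|)}\quad\text{for all }s.
\]
\end{theorem}

By (\ref{stab}), the left-hand side measures the failure of stability for the original rules.

Finally, we consider choice functions with no type structure. For $X\subseteq I$, let $X^{(M)}=X\times\{1,\dots,M\}$ be the set of $M$ copies of its members.

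\begin{theorem}
A choice function $C$ on $I$ with capacity $q$ is regular if and only if, for $M=1,2,\dots$, there are GS scoring rules on $I^{(M)}$ with capacity $qM$ whose choice functions $C_M$ satisfy
\[
\max_{X\subseteq I}\,|C_M(X^{(M)})\sd C(X)^{(M)}|=o(M).
\]
If $C$ is regular, the left-hand side can be made at most $46|I|^4M^{3/4}$.
\end{theorem}

Thus substitutability and size monotonicity are the only restrictions that GS places on replicated choices once a vanishing share of errors is allowed.

\section{Limits of GS scoring}

\begin{proposition}
\begin{description}
\item[(i)] For every multiple $q$ of $8$, there is a regular type-based choice function with six types and capacity $q$ with the following property. Every GS scoring rule with the same scores and capacity, and with the types as its groups, differs from it by at least $q/24$ students on some pool.
\item[(ii)] There is a regular choice function $C$ on six students such that, for every $M$, no GS scoring rule chooses $C(X)^{(M)}$ from $X^{(M)}$ for all $X$.
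\item[(iii)] For every even $q$, there is a regular choice function on $3q$ students with capacity $q$ with the following property. Every probability distribution over GS scoring rules differs from it by at least $q/128$ students in expectation on some pool.
\end{description}
\end{proposition}

The proof is in Appendix C. Parts (ii) and (iii) allow arbitrary groups.

By (i), the lottery classes in Theorem 1 cannot simply be omitted: the objective must distinguish students whom the original rule counts alike. By (ii), the error in Theorem 3 cannot always be zero. Every choice function is type-based if each student forms her own type, so (iii) shows that the bound in Theorem 1 must depend on $k$.

\section{Concluding Remarks}

With a GS objective and a lottery, adjusted scores approximately integrate all regular type-based rules in large schools. This includes the rules in which the priority between two types depends on a third.

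These are representation results, and we do not propose the construction for practice. The bounds are informative only when $q$ is very large relative to $k$, and the bonuses span many orders of magnitude. Theorem 2 gives approximate stability for the original rules. It does not say that the matching is close to their SPDA outcome. We also do not know whether the exponent $3/4$ is optimal.

\section*{References}

\begin{description}
\item Alkan, A., Gale, D. 2003. ``Stable schedule matching under revealed preference,'' Journal of Economic Theory 112, 289--306.
\item Ayg\"{u}n, O., Turhan, B. 2020. ``Dynamic reserves in matching markets,'' Journal of Economic Theory 188, 105069.
\item Bando, K., Imamura, K., Kawase, Y. 2025. ``Properties of path-independent choice correspondences and their applications to efficient and stable matchings,'' arXiv:2502.09265.
\item \c{C}elebi, O., Flynn, J.P. 2023. ``Adaptive priority mechanisms,'' working paper.
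\item Crandall, M.G., Tartar, L. 1980. ``Some relations between nonexpansive and order preserving mappings,'' Proceedings of the American Mathematical Society 78, 385--390.
\item Fujishige, S., Tamura, A. 2006. ``A general two-sided matching market with discrete concave utility functions,'' Discrete Applied Mathematics 154, 950--970.
\item Fujishige, S., Yang, Z. 2003. ``A note on Kelso and Crawford's gross substitutes condition,'' Mathematics of Operations Research 28, 463--469.
\item Hatfield, J.W., Kojima, F. 2009. ``Group incentive compatibility for matching with contracts,'' Games and Economic Behavior 67, 745--749.
\item Hatfield, J.W., Milgrom, P.R. 2005. ``Matching with contracts,'' American Economic Review 95, 913--935.
\item Hoeffding, W. 1963. ``Probability inequalities for sums of bounded random variables,'' Journal of the American Statistical Association 58, 13--30.
\item Kelso, A.S., Crawford, V.P. 1982. ``Job matching, coalition formation, and gross substitutes,'' Econometrica 50, 1483--1504.
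\item Kitahara, M., Okumura, Y. 2025. ``A stable and strategy-proof controlled school choice mechanism with integrated and flexible rules,'' arXiv preprint, March 2025.
\item Kojima, F., Tamura, A., Yokoo, M. 2018. ``Designing matching mechanisms under constraints: An approach from discrete convex analysis,'' Journal of Economic Theory 176, 803--833.
\item Kominers, S.D., S\"{o}nmez, T. 2016. ``Matching with slot-specific priorities: Theory,'' Theoretical Economics 11, 683--710.
\item Murota, K. 2003. Discrete Convex Analysis. SIAM.
\item Murota, K., Yokoi, Y. 2015. ``On the lattice structure of stable allocations in a two-sided discrete-concave market,'' Mathematics of Operations Research 40, 460--473.
\item Ostrovsky, M., Paes Leme, R. 2015. ``Gross substitutes and endowed assignment valuations,'' Theoretical Economics 10, 853--865.
\item Robere, R., Zuiddam, J. 2021. ``Amortized circuit complexity, formal complexity measures, and catalytic algorithms,'' Proceedings of FOCS 2021.
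\item Westkamp, A. 2013. ``An analysis of the German university admissions system,'' Economic Theory 53, 561--589.
\item Yokote, K., Hafalir, I.E., Kojima, F., Yenmez, M.B. 2024. ``Rationalizing path-independent choice rules,'' working paper.
\end{description}

\section*{Appendix A}

In this Appendix, we construct the objective. We use three known results.

\begin{remark}
(Murota, 2003, Sections 6.4 and 9.6) \Mn-concavity is preserved by positive scaling, translation, adding a separable concave function, and restriction to a box or to $\{z:\sum_gz_g\le q\}$. It is also preserved by maximizing out variables, by replacing a variable with a sum of new $0$--$1$ variables, and by the convolution $z\mapsto\max_{z'}[w(z')+w'(z-z')]$. In each case, the result is assumed to have a nonempty domain and not to take the value $+\infty$.
\end{remark}

\begin{remark}
(Murota, 2003, Theorem 8.12) Let $\gamma$ be an integer-valued function on a finite box $\Pi\subset\Z^d$. Suppose that $\gamma$ is L$^\natural$-convex; that is, $\tilde\gamma(\theta_0,\theta)=\gamma(\theta-\theta_0\one)$ is submodular on the lattice $\{(\theta_0,\theta)\in\Z^{1+d}:\theta-\theta_0\one\in\Pi\}$. Then $z\mapsto\min_{\theta\in\Pi}[\gamma(\theta)+\theta\cdot z]$ is \Mn-concave on $\Z^d$.
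\end{remark}

\begin{remark}
(Fujishige and Tamura, 2006; Murota and Yokoi, 2015) If an \Mn-concave set function has a unique maximizer among the subsets of each pool, then these maximizers form a regular choice function.
\end{remark}

Fix an integer $L\ge1$, and let
\[
N=L^3,\qquad Q=L^4,\qquad B=\{0,\dots,N\}^k .
\]
A \textbf{rejection map} is a nondecreasing function $R:\{0,\dots,Q\}^k\to\Z_+^k$ such that $R(y)\le y$ and $\|R(y)-R(y')\|\le\|y-y'\|$ for all $y,y'$. Fix such a map, and let $F(b)=R(Lb)/L$ for $b\in B$. Then $F$ is nondecreasing, takes values in $[0,N]^k$, and does not increase $\ell_1$ distances.

The first lemma provides one link of the chain.

\begin{lemma}
There is an \Mn-concave function $u$ with domain $B\times B$ such that, for every $b\in B$, every maximizer $a$ of $u(b,\cdot)$ satisfies
\[
\|N\one-a-F(b)\|\le8k^4L^2 .
\]
\end{lemma}

\textbf{Proof.} Write $\Delta_t\psi(p)=\psi(p+e_t)-\psi(p)$.

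\emph{Step 1: smoothing.} For $p\in\Z_+^k$, let $\psi(p)=F((N\one-Lp)^+)$. This function is nonincreasing, and $\|\Delta_t\psi\|\le L$. Let $\bar\psi(p)$ be the average of $\psi(p+\zeta)$ over $\zeta\in\{0,\dots,L-1\}^k$. Then $\bar\psi$ is nonincreasing, and for $t\ne t'$,
\[
\|\bar\psi-\psi\|\le kL^2,\qquad\|\Delta_t\bar\psi\|\le L,\qquad\|\Delta_t\Delta_{t'}\bar\psi\|\le2 .
\]
For the last bound, the sum over $\zeta_{t'}$ telescopes. What remains is $1/L$ times an average of differences between two values of $\Delta_t\psi$.

Define the integers $\varphi_j(p)=N-\lfloor\bar\psi_j(p)\rfloor$ for $j=1,\dots,k$. Rounding changes a first difference by less than $1$ and a second difference by less than $2$. Hence, for $t\ne t'$,
\begin{equation}
\Delta_t\varphi_j\ge0,\qquad\sum_j\Delta_t\varphi_j\le L+k,\qquad\sum_j|\Delta_t\Delta_{t'}\varphi_j|\le4k. \label{phi}
\end{equation}

\emph{Step 2: the indirect utility.} On $\Pi=\{0,\dots,L^2\}^k\times\{0,1\}^k$, define the integer-valued function
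\[
\gamma(p,\pi)=h(p)-\sum_j\pi_j\varphi_j(p),
\]
where
\[
h(p)=\sum_t\left[(L+k)\binom{p_t}{2}-Np_t\right]+2k\sum_{t<t'}(p_t-p_{t'})^2 .
\]
We have
\begin{equation}
\Delta_th(p)=(L+k)p_t-N+2k\sum_{t'\ne t}\bigl(2(p_t-p_{t'})+1\bigr). \label{dh}
\end{equation}

We show that $\gamma$ is L$^\natural$-convex. First, any two points $\theta\le\theta'$ of the lattice in Remark 2 (with coordinate $0$ included) are joined within the lattice by an increasing path of unit steps. If $\theta_0=\theta'_0$, raise any coordinate that is too small. If $\theta_0<\theta'_0$, raise a coordinate $i\ne0$ with $\theta_i=\theta_0$ when there is one, and otherwise raise coordinate $0$.

Now take two arbitrary lattice points and such paths from their meet to each of them. The joins of points on the two paths form a grid of unit squares in the lattice. Hence it suffices to check submodularity on unit squares. There are four cases.

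\begin{itemize}
\item For $\pi_j$ and $\pi_{j'}$, the mixed difference is $0$.
\item For $p_t$ and $\pi_j$, it is $-\Delta_t\varphi_j\le0$.
\item For $p_t$ and $p_{t'}$, it is $-4k-\sum_j\pi_j\Delta_t\Delta_{t'}\varphi_j\le0$, by (\ref{phi}).
\item For coordinate $0$ and another coordinate, both $(p,\pi)$ and $(p-\one,\pi-\one)$ must lie in $\Pi$. Thus $\pi=\one$, and the other coordinate is some $p_t$. The required inequality is $\Delta_t\gamma(p,\one)\ge\Delta_t\gamma(p-\one,0)$. By (\ref{dh}), it reads $L+k\ge\sum_j\Delta_t\varphi_j(p)$, which holds by (\ref{phi}).
\end{itemize}

By Remarks 1 and 2, the functions
\[
u_0(b,a)=\min_{(p,\pi)\in\Pi}\Bigl[h(p)+p\cdot b+\sum_j\pi_j\bigl(a_j-\varphi_j(p)\bigr)\Bigr]
\]
and $u(b,a)=u_0(b,a)-\frac12\sum_ja_j$ are \Mn-concave on $B\times B$.

\emph{Step 3: the maximizers.} By (\ref{phi}) and (\ref{dh}),
\begin{align*}
|\Delta_t\gamma(p,\pi)-(Lp_t-N)|&\le kL^2+2k(k-1)(2L^2+1)+L+k\\
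&\le(6k^2-3k)L^2 .
\end{align*}
Let $(p,\pi)$ attain the minimum in $u_0(b,a')$ for any $a'\in B$. If $p_t<L^2$, then $\Delta_t\gamma(p,\pi)+b_t\ge0$, and otherwise $N-Lp_t=0\le b_t$. If $p_t>0$, then $\Delta_t\gamma(p-e_t,\pi)+b_t\le0$, and otherwise $N-Lp_t=N\ge b_t$. Therefore $|N-Lp_t-b_t|\le6k^2L^2$ for all $t$. It follows that, for all $j$,
\begin{equation}
|\varphi_j(p)-(N-F_j(b))|\le6k^3L^2+kL^2+1\le E,\qquad\text{where }E=8k^3L^2. \label{close}
\end{equation}

Let $a$ maximize $u(b,\cdot)$. Suppose that $a_j>N-F_j(b)+E$, so that $a-e_j\in B$. Take a minimizer $(p,\pi)$ for $(b,a-e_j)$. By (\ref{close}), $\varphi_j(p)\le a_j-1$, so we may take $\pi_j=0$. Then $u_0(b,a)\le u_0(b,a-e_j)$, and hence $u(b,a-e_j)>u(b,a)$. This is a contradiction.

Suppose that $a_j<N-F_j(b)-E$, so that $a+e_j\in B$. Take a minimizer for $(b,a+e_j)$. By (\ref{close}), $\varphi_j(p)\ge a_j+1$, so we may take $\pi_j=1$. Then $u_0(b,a)\le u_0(b,a+e_j)-1$, and hence $u(b,a+e_j)>u(b,a)$. This is again a contradiction.

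Thus $|N-a_j-F_j(b)|\le E$ for all $j$. \textbf{Q.E.D.}

\medskip
Next, we build the chain. For $x\in\{0,\dots,Q\}^k$, define
\[
Y^0=0,\qquad Y^\ell=\bigl(x+R(Y^{\ell-1})\bigr)\wedge Q\one .
\]
This sequence is nondecreasing, and $Y^1=x$. Write $c(y)=y-R(y)$. We call $x$ \textbf{steady} if $c(Y^\ell)=c(x)$ for all $\ell\ge1$.

\begin{lemma}
There is an \Mn-concave function $\hat v$ with domain $B^L$ with the following property. Let $x$ be steady and let $x^1,\dots,x^L\in B$. If $(z^1,\dots,z^L)$ maximizes $\hat v$ subject to $z^\ell\le x^\ell$ for all $\ell$, then
\[
\sum_\ell\|z^\ell-c(x)/L\|\le9k^4L^3+2\sum_\ell\|x^\ell-x/L\| .
\]
\end{lemma}

\textbf{Proof.} Let $y^0=0$. For $a^1,y^1,\dots,a^L,y^L\in B$, consider the list
\[
u(y^0,a^1),\ \|y^1\|,\ u(y^1,a^2),\ \|y^2\|,\ \dots,\ u(y^{L-1},a^L),\ \|y^L\| .
\]
There are finitely many such lists. Hence some sum $\Lambda(a,y)$ of their entries, with positive weights, orders them lexicographically. For $z\in B^L$, define
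\[
\hat v(z)=\max\{\Lambda(a,y):a^\ell+y^\ell=z^\ell+N\one\text{ for all }\ell\}.
\]

Split $\Lambda$ into the terms involving $(y^{\ell-1},a^\ell)$, for $\ell=1,\dots,L$, and the term involving $y^L$. Regard each part as a function on $(\Z^k)^L$, with $y^\ell$ and $a^\ell$ placed in block $\ell$ and all unused blocks fixed at zero. Each part is \Mn-concave, since $\|\cdot\|$ is linear on $B$. The function $\hat v$ is their convolution, translated and restricted to $B^L$. Thus $\hat v$ is \Mn-concave.

Let $z$ be a maximizer as in the statement, and let $(a,y)$ attain $\hat v(z)$. Put $r^\ell=N\one-a^\ell$, so that $z^\ell=y^\ell-r^\ell$. Then $(a,y)$ maximizes $\Lambda$ subject to $0\le y^\ell-r^\ell\le x^\ell$ for all $\ell$. Each constraint involves only one $\ell$, and for any $a^\ell\in B$ it can be met by $y^\ell=r^\ell$. The lexicographic order therefore forces $a^\ell$ to maximize $u(y^{\ell-1},\cdot)$, and $y^\ell$ to be as large as possible. By Lemma 1,
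\begin{equation}
\|r^\ell-F(y^{\ell-1})\|\le8k^4L^2,\qquad y^\ell=(x^\ell+r^\ell)\wedge N\one . \label{rec}
\end{equation}

We compare this recursion with that of $Y^\ell/L$. Let $\bar z^\ell=(Y^\ell-R(Y^{\ell-1}))/L$. Then
\[
x^\ell-z^\ell=(x^\ell+r^\ell-N\one)^+,\qquad
\frac xL-\bar z^\ell=\left(\frac{x+R(Y^{\ell-1})}{L}-N\one\right)^+ .
\]
For real numbers $\alpha$ and $\beta$,
\[
|\min\{\alpha,N\}-\min\{\beta,N\}|+|(\alpha-N)^+-(\beta-N)^+|=|\alpha-\beta| .
\]
Write $d_\ell=\|y^\ell-Y^\ell/L\|$ and $\delta_\ell=\|x^\ell-x/L\|$. Since $R$ does not increase distances, $\|F(y^{\ell-1})-R(Y^{\ell-1})/L\|\le d_{\ell-1}$. Hence the identity above and (\ref{rec}) give
\[
d_\ell+\|(x^\ell-z^\ell)-(x/L-\bar z^\ell)\|\le d_{\ell-1}+\delta_\ell+8k^4L^2 .
\]
Summing over $\ell$ and using $d_0=0$, we obtain
\[
\sum_\ell\|z^\ell-\bar z^\ell\|\le8k^4L^3+2\sum_\ell\delta_\ell .
\]

Finally, $L\bar z^1=Y^1\ge c(x)$. For $\ell\ge2$, steadiness gives $L\bar z^\ell=c(x)+Y^\ell-Y^{\ell-1}\ge c(x)$. Therefore
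\[
\sum_\ell\|\bar z^\ell-c(x)/L\|=\|Y^L-c(x)\|/L\le kL^3 .
\]
Adding the last two bounds proves the lemma. \textbf{Q.E.D.}

\medskip
We now pass from numbers to students. Suppose that every student has a type and a class in $\{1,\dots,L\}$. Let $X^\ell$ denote the members of a set $X$ in class $\ell$.

\begin{lemma}
There is an \Mn-concave function $v$ with domain $\Z_+^{kL}$, depending only on $R$ and $L$, with the following property. Let $C^*$ be the choice function of the GS scoring rule with groups (type, class), function $v$, and any capacity $q$. Let $K\subseteq X$ satisfy $|K|\le q$ and consist, within each group, of the highest-scoring members of $X$. Then, for every steady $x$,
\begin{align}
|C^*(X)\sd K|\le18k^4L^3&+4\sum_\ell\|(\xi(X^\ell)\wedge N\one)-x/L\|\notag\\
&+2\sum_\ell\|\xi(K^\ell)-c(x)/L\|. \label{main}
\end{align}
\end{lemma}

\textbf{Proof.} Scale $\hat v$ so that its distinct values differ by more than $kQ$, and let
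\[
v(z)=\max\{\hat v(z')-2\|z-z'\|:z'\in B^L,\ z'\le z\}.
\]
This is the convolution of $\hat v$ with a linear function on $\Z_+^{kL}$, so it is \Mn-concave.

Let $J$ maximize $U$ over all subsets of $X$, ignoring the capacity. Since scores are at most $1$, it never pays to incur the charge $2$. Thus $z(J)\in B^L$ and $v(z(J))=\hat v(z(J))$. The total score of $J$ is then at most $kQ$. By the scaling, $z(J)$ maximizes $\hat v$ subject to $z^\ell\le\xi(X^\ell)\wedge N\one$ for all $\ell$.

Within each group, both $J$ and $K$ consist of the highest-scoring applicants. Hence $|J\sd K|=\sum_\ell\|\xi(J^\ell)-\xi(K^\ell)\|$. By Lemma 2, this is at most half of the right-hand side of (\ref{main}).

If $|J|\le q$, then $C^*(X)=J$ and we are done. Suppose that $|J|>q$, and let $J'=C^*(X)$. After tie-breaking, $U$ is \Mn-concave and both maximizers are unique.

If $i\in J'\setminus J$, apply (\ref{exc}) to $J'$, $J$ and $i$. Since $|J'|<|J|$, the index $g'$ is a student. Exchanging her with $i$ preserves both sizes and does not lower $U(J')+U(J)$, contrary to uniqueness. Hence $J'\subseteq J$. If $|J'|<q$, then (\ref{exc}) with $g=0$ moves a student from $J$ to $J'$ and gives the same contradiction. Therefore $|J'\sd J|=|J|-q\le|J\sd K|$, and so $|J'\sd K|\le2|J\sd K|$. \textbf{Q.E.D.}

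\section*{Appendix B}

\subsection*{Proof of Theorem 1.}

For $y\in\Z_+^k$, let $X(y)$ consist of the $y_t$ highest-scoring students of each type $t$, or all of them if there are fewer. Put $c(y)=\xi(C(X(y)))$. Since $C$ is type-based, $\xi(C(X))=c(\xi(X))$ for every pool $X$. If $y\le y'$, then $X(y)\subseteq X(y')$, and regularity gives
\begin{equation}
c(y)\ge c(y')\wedge y,\qquad\|c(y)\|\le\|c(y')\|. \label{AG}
\end{equation}

Let $R(y)=y-c(y)$. For $y\le y'$, the first inequality gives $R(y)\le(y-c(y'))^+\le R(y')$. The second then gives $\|R(y')-R(y)\|\le\|y'-y\|$. For arbitrary $y$ and $y'$, compare each with $y\wedge y'$. Thus $R$ restricts to a rejection map. Let $v$ be given by Lemma 3.

Every $x\in\{0,\dots,Q\}^k$ is steady. To see this, suppose that $y\ge x$, and that $y_t=x_t$ whenever $c_t(x)=x_t$. For these types, $c_t(y)\le y_t=c_t(x)$. For the other types, $\min\{c_t(y),x_t\}\le c_t(x)<x_t$ by (\ref{AG}), so again $c_t(y)\le c_t(x)$. The second inequality in (\ref{AG}) then gives $c(y)=c(x)$. In particular, $R_t(y)=0$ whenever $c_t(x)=x_t$. Hence $(x+R(y))\wedge Q\one$ satisfies the same supposition as $y$. Steadiness follows by induction from $Y^1=x$.

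Given a pool $X$, put $x=\xi(X)\wedge Q\one$ and $K=C(X)$. Since $q\le Q$, we have $c(\xi(X))\le x$. Thus (\ref{AG}) gives $c(x)=c(\xi(X))=\xi(K)$, and (\ref{main}) applies.

Among $m\le Q$ fixed students, the number in class $\ell$ has mean $m/L$ and standard deviation at most $\sqrt N$. Hence each of the $kL$ coordinates in each sum of (\ref{main}) has expected absolute value at most $\sqrt N$. In the first sum, truncation at $N\ge x_t/L$ can only reduce the deviation. If more than $Q$ students of type $t$ apply, the shortfall below $N$ is at most that among any $Q$ of them. Therefore
\[
\mathbb{E}\,|C^*(X)\sd C(X)|\le18k^4L^3+6kL^{5/2}\le24k^4L^3 .
\]
\textbf{Q.E.D.}

\subsection*{Proof of Theorem 2.}

The first assertion is Proposition 1. For the second, fix a preference profile and a school $s$, and run the algorithm one application at a time. The class of a student at $s$ is not used until she applies to $s$, so we may draw it at that moment.

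Call a set of students a \emph{segment} if it consists of the $m$ highest-scoring students of one type, for some $m\ge1$. There are $|I|$ segments. For each segment, list the classes of its members in the order in which they apply to $s$. If the list has fewer than $Q$ entries, extend it by independent uniform draws. The entries of each list are independent and uniform.

Let $W_\ell$ be the largest absolute difference between $m/L$ and the number of occurrences of $\ell$ among the first $m$ entries, over all segments and all $m\le Q$. Hoeffding's (1963) maximal inequality bounds the probability that one list has a deviation of at least $\lambda$ by $2e^{-2\lambda^2/Q}$. Hence
\[
\mathbb{E}[W_\ell^2/Q]\le\int_0^\infty\min\{1,2|I|e^{-2\beta}\}\,d\beta=\frac{1+\ln(2|I|)}{2}\le\ln(3|I|).
\]
Thus $\mathbb{E}\,W_\ell\le L^2\sqrt{\ln(3|I|)}$.

For each realization, apply (\ref{main}) as in the proof of Theorem 1, with $X=D_s(\mu)$ and $K=C_s(X)$. We have $C_s^*(X)=\mu(s)$. Each whole type is a segment. The members of $K$ of a given type, if there are any, are all the applicants from some segment, and they number at most $Q$. Hence every coordinate of the $\ell$-th term in either sum is at most $W_\ell$ in absolute value. The expected error is therefore at most $18k^4L^3+6kL^3\sqrt{\ln(3|I|)}$, which implies the stated bound. \textbf{Q.E.D.}

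\subsection*{Proof of Theorem 3.}

Suppose that $C$ is regular. Let $k=|I|$, with the copies of each student forming a type, and let $L=\lfloor M^{1/4}\rfloor$. For $y\in\{0,\dots,Q\}^k$, let $R_t(y)$ be the number of $m\in\{1,\dots,Q\}$ such that $t$ belongs to the pool $\{t':y_{t'}\ge m\}$ and is rejected from it by $C$. Raising one coordinate of $y$ by one adds one student to one of these pools. Hence $R$ is a rejection map.

For $X\subseteq I$, let $x$ equal $Q$ on $X$ and $0$ elsewhere. Then $Y^\ell=x$ for all $\ell\ge1$, so $x$ is steady. Moreover, $c(x)$ equals $Q$ on $C(X)$ and $0$ elsewhere.

Give the copies any distinct scores. Divide the $M$ copies of each student into $L$ classes of at least $N$ copies each. Apply Lemma 3 with capacity $qM$, pool $X^{(M)}$, and $K=C(X)^{(M)}$. The first sum in (\ref{main}) is zero. The second is at most $k(M-Q)\le14kL^3$, because $M<(L+1)^4$. Thus the error is at most $46k^4L^3\le46|I|^4M^{3/4}$.

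Conversely, suppose that the rules $C_M$ exist. They are regular by Proposition 1. Let $X\subseteq X'$ and $i\in C(X')\cap X$. Then $M-o(M)$ copies of $i$ are chosen from $X'^{(M)}$, and hence from $X^{(M)}$. Thus $i\in C(X)$. Similarly, $M|C(X)|\le M|C(X')|+o(M)$, so $|C(X)|\le|C(X')|$. \textbf{Q.E.D.}

\section*{Appendix C}

\subsection*{Proof of Proposition 2(i).}

Let $q=4n$ with $n$ even, and let each of six types have $2n$ students. Types $1$--$4$ are admitted by slots. First, $2n$ slots rank them in the order $1342$. Then $2n$ slots rank them in the order $2431$.

For a pool with distribution $y$, this leaves $\rho=(4n-y_1-y_2-y_3-y_4)^+$ seats. The numbers admitted from types $5$ and $6$ are
\[
c_5=\min\{y_5,(n-y_3)^+,\rho\},\qquad c_6=\min\{y_6,(n-y_4)^+,\rho-c_5\}.
\]
Admission within each type is by score.

The slot stage is regular, as in Example 1. One more applicant never raises $(n-y_3)^+$, $(n-y_4)^+$, $\rho$ or $\rho-c_5$, so the rule is substitutable. An applicant of types $1$--$4$ lowers $c_5+c_6$ by at most one, and only when she takes a vacant slot. An applicant of type $5$ or $6$ does not lower $c_5+c_6$. Thus the rule is size monotone.

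Write $c(y)$ for the admitted distribution, and define
\begin{gather*}
A(\alpha,\beta)=(2n,0,\alpha,\beta,n,n),\qquad A'(\alpha,\beta)=(0,2n,\alpha,\beta,n,n),\\
O(\alpha,\beta)=(0,0,\alpha,\beta,n,n).
\end{gather*}
At each of these pools,
\begin{equation}
c_3=\alpha,\quad c_5=n-\alpha,\quad c_6=n-\beta\qquad\text{if }\alpha,\beta\le n. \label{fill}
\end{equation}
Moreover, $c_3(A(n,2n))=0$ and $c_4(A'(2n,n))=0$.

Take a GS scoring rule with the types as groups, and consider only the pools $X(y)$ of highest-scoring students. Let $w(z)=U(X(z))$ for $\|z\|\le q$, with ties broken. This function is $v$ plus a separable strictly concave function, so it is \Mn-concave. Let $c^*(y)$ be its maximizer subject to $z\le y$. Suppose that $|c^*_t(y)-c_t(y)|\le\varepsilon$ for all $y$ and $t$, where $\varepsilon<n/6$.

The function $\alpha\mapsto\max\{w(z):z\le A(n,0),\,z_3=\alpha\}$ is strictly concave by Remark 1, and it peaks above $n/2$. Hence we can choose $P>0$ such that $w(z)-P(z_3+z_4)$ has a unique maximizer $d(y)$ subject to $z\le y$ for every $y$, and $d_3(A(n,0))=n/2$. We use three properties of $d$.

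\begin{description}
\item[(a)] If $y\le y'$, then $d(y)\ge d(y')\wedge y$. This follows from Remark 3.
\item[(b)] $d(y)=c^*(y')$, where $y'$ is obtained from $y$ by lowering coordinates $3$ and $4$ to $d_3(y)$ and $d_4(y)$. Indeed, no vector below $y'$ is charged more than $d(y)$.
\item[(c)] $d_t(y)\le c^*_t(y)$ for $t=3,4$. Otherwise, (\ref{exc}) applied to $d(y)$, $c^*(y)$ and $t$ yields a feasible vector with a larger value of $w$ than $d(y)$ and no larger charge.
\end{description}

By (b) and (\ref{fill}),
\begin{equation}
|d_5(A(n,0))-n/2|\le\varepsilon. \label{half}
\end{equation}

At $A(n,2n)$, we have $d_5\le n/2+\varepsilon$ by (a), and $d_3\le\varepsilon$ by (c). If $d_4\le n$, then (b) and (\ref{fill}) would give $d_5\ge n-2\varepsilon>n/2+\varepsilon$. Hence $d_4>n$.

At $O(0,n)$, it follows from (a) that $d_4=n$. Then $d_6\le\varepsilon$ by (b).

At $A'(2n,n)$, we have $d_6\le\varepsilon$ by (a), and $d_4\le\varepsilon$ by (c). If $d_3\le n$, then (b) and (\ref{fill}) would give $d_6\ge n-2\varepsilon>\varepsilon$. Hence $d_3>n$.

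At $O(n,0)$, it follows that $d_3=n$ and $d_5\le\varepsilon$. By (a), $d_5(A(n,0))\le\varepsilon$, which contradicts (\ref{half}). Thus some error is at least $n/6=q/24$. \textbf{Q.E.D.}

\subsection*{Proof of Proposition 2(ii).}

Let $q=2$, and admit students by the tiers $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. A further decision is needed only when both members of a tier apply and exactly one applicant belongs to a higher tier. In that case:
\begin{itemize}
\item student $3$ beats student $4$ if that applicant is $1$, and loses if it is $2$;
\item student $5$ beats student $6$ if that applicant is $1$ or $2$, and loses if it is $3$ or $4$.
\end{itemize}
This rule $C$ admits $\min\{2,|X|\}$ students, and enlarging the pool reverses no rejection. Thus it is regular.

Suppose that a GS scoring rule reproduces $C$ on all replicated pools, and let $U$ be its tie-broken objective. Fix $i\in\{1,2\}$ and $j\in\{3,4\}$.

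Starting from $\{5,6\}^{(M)}$, add the copies $i_1,\dots,i_M$ of $i$ one at a time. Each causes at most one rejection, and in the end all $M$ copies of $6$ are rejected. Hence $i_\alpha$ displaces one copy of $6$, which we call $6_\alpha$. Similarly, starting from the same pool, $j_\beta$ displaces a copy $5_\beta$ of $5$.

Now add the first $\alpha$ copies of $i$ and the first $\beta$ copies of $j$ together. By regularity, exactly $6_1,\dots,6_\alpha$ and $5_1,\dots,5_\beta$ are rejected. Let $K_{\alpha,\beta}$ be the chosen set.

For $\alpha,\beta\ge1$, let $K'$ be obtained from $K_{\alpha-1,\beta-1}$ by replacing $5_\beta$ with $i_\alpha$. Let $K''$ be obtained from it by replacing $6_\alpha$ with $j_\beta$. Put
\begin{gather*}
V_1=U(K_{\alpha,\beta})+U(K_{\alpha-1,\beta-1}),\qquad V_2=U(K_{\alpha,\beta-1})+U(K_{\alpha-1,\beta}),\\
V_3=U(K')+U(K'').
\end{gather*}
The set $K_{\alpha,\beta-1}$ is chosen over $K'$, and $K_{\alpha-1,\beta}$ is chosen over $K''$. Hence $V_2>V_3$. Applying (\ref{exc}) with the student $i_\alpha$ gives $V_1\le\max\{V_2,V_3\}$ and $V_2\le\max\{V_1,V_3\}$. Therefore $V_1=V_2$.

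Write $V(i,j)=U(\{i,j\}^{(M)})$. Summing the equalities over $\alpha$ and $\beta$ gives
\[
V(i,j)+V(5,6)=V(i,5)+V(j,6).
\]
It follows that
\[
V(1,3)-V(1,4)=V(3,6)-V(4,6)=V(2,3)-V(2,4).
\]
However, the choice from $\{1,3,4\}$ makes the left-hand side positive, and the choice from $\{2,3,4\}$ makes the right-hand side negative. This is a contradiction. \textbf{Q.E.D.}

\subsection*{Proof of Proposition 2(iii).}

Take $q/2$ disjoint blocks of six students, and apply the rule $C$ of part (ii) separately to each block. The resulting choice function is regular.

Fix a GS scoring rule, one block, and the set of applicants outside that block. Suppose that the scoring rule agrees with $C$ inside the block for all $64$ sets of inside applicants.

Once there are at least two inside applicants, each additional inside applicant causes one rejection inside the block. By regularity, she causes none outside. Hence the set $K$ admitted outside the block is the same for all inside pools with at least two members. The \Mn-concave function $J\mapsto U(J\cup K)$, with the capacity restriction, therefore has $C(X)$ as its unique maximizer on every such pool $X$. The argument for part (ii) with $M=1$ uses only these pools and (\ref{exc}), so this is impossible.

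Thus, on a uniformly random pool, every GS scoring rule errs in each block with probability at least $1/64$. Its expected error is at least $q/128$. Averaging over any distribution of rules, we find a pool on which the expected error is at least $q/128$. \textbf{Q.E.D.}

\end{document}
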